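# Combining Evidence with Dempster's Rule in Quasi-Polynomial Time When It Has No Long Theta

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dempster's rule of combination is #P-hard in general, but can be applied efficiently to simple and dichotomous evidence that follows a hierarchy. We give a much weaker structural condition that applies to arbitrary mass functions. We represent a body of evidence by a graph on its states and focal elements. A long theta in this graph consists of two connected regions joined by several long, mutually non-adjacent paths. We prove that if thetas with a fixed number of paths of a fixed length are absent, then combined masses, beliefs and pignistic probabilities can be computed exactly in time $N^{O(\log^3 N)}$, where $N$ is the size of the graph. The same algorithm counts independent sets, and finds one of maximum weight, in graphs that exclude any fixed subdivision of $K_{2,\ell}$ as an induced minor. We then prove a converse. Under any restriction given by finitely many forbidden patterns, either our algorithm applies after preprocessing, or pignistic probabilities are #P-hard to compute. The same alternative holds for beliefs when each source has at most two proper focal elements.

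## 1 INTRODUCTION

In Dempster-Shafer Theory [Shafer, 1976], each source distributes mass over sets of states, and independent sources are merged by Dempster's rule. A source can thus exclude some states without favouring any of the others. It can also be uncertain about which states it excludes.

Suppose, for instance, that exactly one of the components $a,b,c,d$ of a machine is faulty. A fairly reliable test clears $a$ and $b$, and so supports $\{c,d\}$. A smudged service record clears either $b$ or $c$, and so divides its mass between $\{a,c,d\}$ and $\{a,b,d\}$. Join each of these three sets to the states that it excludes, and join the two sets that come from the same source. The result is the path
$$a - \{c,d\} - b - \{a,c,d\} - \{a,b,d\} - c$$
together with the isolated state $d$. This paper relates the cost of Dempster's rule to the shape of this graph.

Applying the rule is #P-hard [Orponen, 1990]. Sampling gives estimates [Wilson, 1991], and efficient exact methods exist for evidence about singletons [Barnett, 1981], for hierarchies [Shafer and Logan, 1987] and for Markov trees of small partitions [Shafer et al., 1987]. Pinto Prieto and de Haan [2022] began a systematic analysis of which restrictions make the rule tractable. They handled evidence that becomes hierarchical after a few deletions or small merges, and asked how to exploit tree-like structure in arbitrary evidence. Their algorithms concern simple and dichotomous sources.

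**Contributions** We show that it is enough for the graph to be tree-like at a large scale. For fixed $\ell$ and $t$, suppose that no two connected regions are joined by $\ell$ mutually non-adjacent paths of $t$ or more vertices. Then Dempster's rule can be applied exactly in quasi-polynomial time (Theorem 3.5 and Corollary 3.6). There is no bound on the masses, the conflict, the number of focal elements per source or the treewidth.

We also show that this condition marks the boundary of tractability among restrictions given by finitely many forbidden patterns (Theorem 5.3). For pignistic probabilities, the classification covers arbitrary sources. For masses and beliefs, it is complete when sources have at most two proper focal elements. For larger sources it leaves one family of restrictions open, and we show that beliefs behave differently there.

Our algorithm appears to be new even as a result on independent sets. Gartland et al. [2021] find a maximum-weight independent set in time $N^{O(\log^3N)}$ when long induced cycles are excluded, which is the case $\ell=2$. Dallard et al. [2024] treat the unsubdivided graph $K_{2,\ell}$. For long thetas, the best results that we know are quasi-polynomial approximation schemes [Czyżewska et al., 2026, Bonnet and Chang, 2026b]. Exact algorithms of this speed cannot be expected for every excluded planar induced minor, since the problem is NP-hard for the $5\times5$ grid [Bonnet and Chang, 2026a].

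We use the branching framework of Gartland and Lokshtanov [2020] and the bucket potential of Pilipczuk et al. [2021]. The random embedding in Lemma 4.2 follows an idea of Korhonen and Lokshtanov [2024]. The main new steps are Lemmas 4.3 and 4.5. Classifications by finitely many forbidden subgraphs go back to Alekseev [1982]; see also Lozin and Razgon [2022].

**Outline** Section 2 fixes notation. Section 3 translates Dempster's rule into a graph problem and states the main theorem, which we prove in Section 4. Section 5 contains the classification. Statements marked $\star$ are proved in the appendix.

## 2 PRELIMINARIES

**Definition 2.1** (Body of evidence). *A* basic probability assignment (b.p.a.) *on a finite frame $\Theta$ is a map $m:2^\Theta\to[0,1]$ with $m(\emptyset)=0$ and total mass 1. A set $A\ne\Theta$ with $m(A)>0$ is a* proper focal element. *A b.p.a. is* simple *if it has one proper focal element, and* dichotomous *if it has two that are complementary. A* body of evidence *is a list $m_1,\dots,m_n$ of b.p.a.'s on $\Theta$, called* sources.

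**Definition 2.2** (Dempster's rule). *Draw sets $X_1,\dots,X_n$ independently according to $m_1,\dots,m_n$, and let $X=\bigcap_iX_i$. Provided that $\Pr[X\neq\emptyset]>0$, the* combination *is $m(A)=\Pr[X=A\mid X\ne\emptyset]$. Its* belief function *is $\mathrm{Bel}(A)=\sum_{B\subseteq A}m(B)$. Its* pignistic probability *[Smets and Kennes, 1994] is $\mathrm{BetP}(\theta)=\sum_{B\ni\theta}m(B)/|B|$.*

We study the following problems. Plausibility needs no separate treatment, as it equals $1-\mathrm{Bel}(\Theta\setminus A)$.

> DRC-MASS, DRC-BELIEF, DRC-PIGNISTIC
> **Input:** A frame $\Theta$, sources given by their focal elements and rational masses, and a set $A\subseteq\Theta$ or a state $\theta\in\Theta$.
> **Output:** $m(A)$, $\mathrm{Bel}(A)$ or $\mathrm{BetP}(\theta)$, respectively.

Hardness is under polynomial-time Turing reductions. Running times omit a factor polynomial in the input length.

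In a graph $G$, we write $N[v]$ for the closed neighbourhood of $v$. Two vertex sets *touch* if they intersect or are joined by an edge. A set is *connected* if it is nonempty and induces a connected subgraph. We write $\mathrm{Ball}_U(z,\rho)$ for the set of vertices within distance $\rho$ of $z$ in the induced subgraph $G[U]$. Given vertex weights $w$, let
$$Z(U)=\sum_{I\subseteq U\text{ independent}}\ \prod_{v\in I}w(v),$$
and let $Z(G)=Z(V(G))$.

## 3 THE GRAPH OF A BODY OF EVIDENCE

**Definition 3.1** (Evidence graph). *The vertices of the* evidence graph *are the states $\theta\in\Theta$ and the* options *$(i,A)$, where $A$ is a proper focal element of $m_i$. Two options are adjacent if they belong to the same source. A state $\theta$ is adjacent to $(i,A)$ if $\theta\notin A$. There are no other edges.*

**Lemma 3.2.** *Suppose that $m_i(\Theta)>0$ for all $i$. Give each option $(i,A)$ the weight $m_i(A)/m_i(\Theta)$, and give each state $\theta$ the weight $u_\theta-1$, where the $u_\theta$ are arbitrary numbers. Then*
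$$\mathbb E\Big[\prod_{\theta\in X}u_\theta\Big]=Z(G)\prod_i m_i(\Theta).\tag{1}$$

*Proof.* An independent set contains at most one option from each source. Read the absence of an option as the choice $X_i=\Theta$. The states that can be added to these options are exactly the subsets of $X$. Their total weight is $\prod_{\theta\in X}u_\theta$. □

**Definition 3.3** (Theta). *Let $\ell,t\ge2$. An $(\ell,t)$-theta consists of disjoint vertex sets $A,B,P_1,\dots,P_\ell$ such that:*

1. *$A$ and $B$ are connected and do not touch;*
2. *each $P_i$ is an induced path on at least $t$ vertices, and no two of these paths touch;*
3. *the first vertex of $P_i$ is its unique vertex with a neighbour in $A$, and the last is its unique vertex with a neighbour in $B$.*

**Example 3.4.** Consider simple or dichotomous sources whose proper focal elements are members of a hierarchy or complements of members. Their graph has no induced path on nine vertices, and hence no $(2,9)$-theta.

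Indeed, such a path could not contain both options of a dichotomous source, because every state is adjacent to one of them. It would therefore alternate between states and options. Two consecutive options and four of its states would then realize all four regions of a Venn diagram, which a hierarchy forbids.

Graphs without long induced cycles also have no long theta. These include the graphs of β-acyclic formulas [Brault-Baron et al., 2015]. The condition further allows long cycles and arbitrarily large trees.

**Theorem 3.5.** *Fix $\ell,t\ge2$. If a graph $G$ with $N$ vertices and rational weights has no $(\ell,t)$-theta, then $Z(G)$ can be computed deterministically in time $N^{O(\log^3N)}$.*

**Corollary 3.6.** *Fix $\ell,t\geq2$. DRC-MASS, DRC-BELIEF and DRC-PIGNISTIC can be solved in time $N^{O(\log^3N)}$ for all bodies of evidence whose graph has $N$ vertices and no $(\ell,t)$-theta.*

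*Proof.* Theorem 3.5 evaluates (1). If some $m_i(\Theta)$ vanish, add a variable $z$ to every $m_i(\Theta)$. Written as a sum over all choices of $X_1,\dots,X_n$, the left side of (1) becomes a polynomial in $z$ of degree at most $n$, and the identity still holds. We interpolate its value at $z=0$.

Now set $u_\theta=u$ on a set $A$ and $u_\theta=0$ elsewhere. Interpolating in $u$ gives $\Pr[X\subseteq A,\ |X|=d]$ for every $d$. These numbers determine $\Pr[X=\emptyset]$, $m(A)$ and $\mathrm{Bel}(A)$. Their differences for $A=\Theta$ and $A=\Theta\setminus\{\theta\}$ determine $\mathrm{BetP}(\theta)$. □

**Corollary 3.7.** *Let $H$ be a fixed subdivision of $K_{2,\ell}$. In $N$-vertex graphs without $H$ as an induced minor, one can count independent sets, and find one of maximum weight, in time $N^{O(\log^3N)}$.*

*Proof.* For large $t$, every $(\ell,t)$-theta contracts to $H$. The algorithm in Section 4 only adds and multiplies weights, so it also works with $(\max,+)$ in place of $(+,\times)$. □

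We will always find thetas by means of the following observation.

**Lemma 3.8.** *Let $A,B$ be connected sets at distance more than $t$ in an induced subgraph $H$ of $G$. Suppose that $H$ has connected sets $Q_1,\dots,Q_\ell$ that do not touch each other, and each of which touches both $A$ and $B$. Then $G$ has an $(\ell,t)$-theta.*

*Proof.* In each $Q_i$, take a shortest path from a vertex touching $A$ to a vertex touching $B$. It is induced and has at least $t\ge2$ vertices. Only its first vertex touches $A$. That vertex is not in $A$, since otherwise the second would touch $A$ too. The same holds for $B$. □

## 4 COMBINING EVIDENCE WITHOUT LONG THETAS

In this section, $G$ has $N\ge2$ vertices and no $(\ell,t)$-theta. Constants may depend on $\ell$ and $t$.

### 4.1 BRANCHING

For $v\in U$ we have
$$Z(U)=Z(U\setminus\{v\})+w(v)\,Z(U\setminus N[v]).$$
We call the second branch a *success*. We say that a property of the current set $U$ can be *forced with $b$ successes* if some polynomial-time rule for choosing $v$ reaches the property on every branch, after at most $b$ successes. Every step deletes a vertex, so the resulting tree has at most $(N+1)^b$ leaves.

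A *bucket* is a family of vertex sets of size at most some constant. A member *survives* if it lies in $U$. The *share* of $v$ in a bucket is the fraction of its surviving members that meet $N[v]$. The share is 0 if no member survives.

**Lemma 4.1.** *Consider polynomially many buckets, a constant $\delta>0$ and a property of $U$ that can be tested in polynomial time. Suppose that whenever the property fails, some $v\in U$ has average share at least $\delta$ over the buckets. Then the property can be forced with $O(\log N)$ successes.*

*Proof.* Branch on such a vertex. Let $\Phi$ be the average of $\ln(1+b)$ over the buckets, where $b$ is the number of surviving members. Then $0\le\Phi\le O(\log N)$, and $\Phi$ never increases. Removing a fraction $p$ of $b\ge1$ members lowers $\ln(1+b)$ by at least $pb/(1+b)\ge p/2$. So every success lowers $\Phi$ by at least $\delta/2$. □

Our first use of this lemma spreads out a given set of vertices.

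**Lemma 4.2.** *Fix a constant $R$, and let $M$ be a nonempty vertex set. With $O(\log N)$ successes, we can force every ball of radius $R$ in $G[U]$ to contain at most $|M|/2$ vertices of $M$.*

*Proof.* For each $(x,y)\in M^2$, make a bucket of all connected sets of at most $2R+1$ vertices that contain $x$ and $y$. Suppose that some ball contains a set $W\subseteq M$ with $|W|>|M|/2$. Then every bucket indexed by $W^2$ has a survivor.

Let $S$ be the random set obtained by choosing $x,y\in W$ independently and uniformly, and then a uniform survivor of their bucket. Put $e=\ell(t+2)$. We claim that two independent copies of $S$ touch with probability at least $1/e^2$.

Suppose not. Take a template consisting of two vertices joined by $\ell$ internally disjoint paths of $t+2$ edges each. Map its vertices independently and uniformly to $W$. Assign to each edge a uniform survivor from the bucket of its endpoints. Edges without a common endpoint receive independent copies of $S$. By the union bound, there is an outcome in which no two such edges receive touching sets.

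In this outcome, let $A$ be the union of the sets on the first edges of the $\ell$ paths. Let $B$ be the union of those on the last edges, and let $Q_i$ be the union of those on the remaining edges of path $i$. All these unions are connected. The $Q_i$ do not touch each other, and each touches $A$ and $B$. Sets whose positions along the paths differ by two or more do not touch. Hence $A$ and $B$ are at distance at least $t+1$ in the subgraph induced by all the sets. This contradicts Lemma 3.8, and proves the claim.

So some fixed survivor touches $S$ with probability at least $1/e^2$. For one of its vertices $v$, the set $N[v]$ meets $S$ with probability at least $1/(e^2(2R+1))$. Since $|W|^2>|M|^2/4$, the average share of $v$ is at least a quarter of this. Lemma 4.1 applies. □

### 4.2 SEPARATING TWO DISTANT SETS

Short connections between two distant sets are easy to destroy, because few of them can avoid each other. The difficulty is that arbitrarily long connections may remain. We deal with these by repeatedly halving the space between the sets.

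**Lemma 4.3.** *Let $A,B\subseteq U$ be connected sets at distance more than $t$ in $G[U]$. With $O(\log^2N)$ successes, we can force that no component of $G[U]$ meets both $A$ and $B$.*

*Proof.* We work in rounds, during which $U$ shrinks and $A$ and $B$ grow. Vertices of $A\cup B$ that are deleted from $U$ stay in $A\cup B$. We maintain that $A$ and $B$ are connected, and that they are at distance more than $t$ in $H=G[U\cup A\cup B]$.

A *link* is a connected subset of $U\setminus(A\cup B)$ with at most $2t$ vertices that touches both $A$ and $B$. By Lemma 3.8, any $\ell$ surviving links include two that touch. So two independent uniform surviving links touch with probability at least $1/\ell^2$. Some vertex therefore has share at least $1/(2t\ell^2)$ in the bucket of links. By Lemma 4.1, we can destroy all links with $O(\log N)$ successes.

After this, $A$ and $B$ are at distance at least $2t+2$ in $H$. If they lie in different components of $H$, we are done. Otherwise, split their common component into
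$$A^*=\{v: d_H(v,A)\le d_H(v,B)\},\qquad B^*=\{v:d_H(v,A)>d_H(v,B)\}.$$
A shortest path from a vertex of $A^*$ to $A$ stays in $A^*$, and likewise for $B^*$. So both sets are connected. Since $d_H(v,A)+d_H(v,B)\ge2t+2$ for all $v$, both $d_H(A,B^*)$ and $d_H(A^*,B)$ exceed $t$.

If $|A^*\setminus A|\le|B^*\setminus B|$, continue with the pair $(A,B^*)$. Otherwise continue with $(A^*,B)$. This does not change $H$, and it preserves the invariant. The number of vertices of the common component that lie outside the pair drops by at least half. This number is positive as long as a common component exists. So there are $O(\log N)$ rounds. □

### 4.3 CENTRES

Fix a set $U_0$ of size $\nu\geq1$, and put
$$s=\frac{\nu}{4\ell^4},\qquad \rho=4^\ell(3t+3),\qquad R=2\rho+t.$$
Call $z$ a *centre* of $U\subseteq U_0$ if its component $C$ in $G[U]$ has more than $\nu/2$ vertices, and every component of $C\setminus\mathrm{Ball}_U(z,\rho)$ has at most $\nu/(4\ell)$ vertices. A *far pair* consists of two connected sets at distance more than $t$ in $G[U]$, each with more than $s$ vertices.

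**Lemma 4.4.** *If $G[U]$ has a component $C$ with more than $\nu/2$ vertices, then we can find a centre or a far pair in polynomial time.*

*Proof.* All balls and distances are taken in $C$. Call a set *small* if it has at most $s$ vertices. We first look for at most $\ell-1$ balls of radius $3t+3$ whose removal leaves only small components.

Pick $x\in C$. If $C\setminus\mathrm{Ball}(x,t)$ has only small components, one ball suffices. Otherwise, let $j\ge t$ be maximal such that $C\setminus\mathrm{Ball}(x,j)$ has a component $D$ that is not small. Let $S$ be the set of vertices of $D$ at distance $j+1$ from $x$. By the maximality of $j$, all components of $D\setminus S$ are small.

Let $Y$ be a maximal subset of $S$ with pairwise distances greater than $2t+3$. From each $y\in Y$, take a shortest path to $\mathrm{Ball}(x,j-t)$. These paths have length $t+1$, so they do not touch each other. The ball is at distance $t+1$ from $D$. Lemma 3.8 therefore gives $|Y|\le\ell-1$.

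Every path from outside $D$ enters $D$ through $S$. So the balls of radius $3t+3$ around $Y$ cover $S$, and they cover all vertices outside $D$ within distance $t$ of $D$. Each remaining component thus lies in $D\setminus S$ or has distance more than $t$ from $D$. A component of the second kind is small, or else it forms a far pair with $D$ and we stop.

Next we move the balls apart. Let $\lambda$ be their common radius. While two of their midpoints are within distance $2\lambda+t$, discard one of the two balls and increase the radius to $3\lambda+t\le4\lambda$. The union of the balls only grows. We end with balls $K_1,\dots,K_q$, where $q\le\ell-1$, of radius at most $\rho$ and at pairwise distance more than $t$.

Every remaining component is small and touches some $K_i$. By Lemma 3.8, at most $\ell-1$ components touch any two given balls. Let $A_i$ consist of $K_i$ and the components that touch no other ball. A path can leave $A_i$ only through $K_i$. So the $A_i$ are connected sets at pairwise distance more than $t$.

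If two of the $A_i$ are not small, they form a far pair. Otherwise we may assume that $A_2,\dots,A_q$ are small. Then
$$|C\setminus A_1|\le(\ell-2)s+\tbinom{\ell-1}{2}(\ell-1)s\le\ell^3s=\nu/(4\ell).$$
Every component of $C\setminus K_1$ is small or lies in $C\setminus A_1$. So the midpoint of $K_1$ is a centre. □

Deleting vertices may destroy a centre and create new ones. The next lemma shows that the new ones cannot be far away.

**Lemma 4.5.** *Let $U'\subseteq U\subseteq U_0$. If $z$ is a centre of $U$ and $z'$ is a centre of $U'$, then $z'\in\mathrm{Ball}_U(z,R)$.*

*Proof.* Let $C$ be the component of $z$ in $G[U]$, and let $C'$ be that of $z'$ in $G[U']$. Both have more than $\nu/2$ vertices, so $C'\subseteq C$. Put $K=\mathrm{Ball}_U(z,\rho)$ and $K'=\mathrm{Ball}_{U'}(z',\rho)$. It suffices to show that $K$ and $K'$ are within distance $t$ in $G[U]$.

Suppose not. Then $K'$ lies in a single component $D$ of $C\setminus K$, and $|D|\le\nu/(4\ell)$. Each component of $C'\setminus K'$ touches $K'$. If it avoids $K$, it therefore lies in $D$.

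So the components of $C'\setminus K'$ that meet $K$ contain more than $\nu/2-\nu/(4\ell)\ge\nu/4$ vertices in total. Each has at most $\nu/(4\ell)$ vertices, so there are more than $\ell$ of them. They do not touch each other, and each touches both $K$ and $K'$. This contradicts Lemma 3.8. □

### 4.4 THE ALGORITHM

**Lemma 4.6.** *Starting from $U=U_0$, with $O(\log^2N)$ successes we can force every component of $G[U]$ to have at most $(1-\frac1{4\ell^4})\nu$ vertices.*

*Proof.* We maintain a set $M$ that contains every centre of every subset of the current set $U$. Initially $M=U_0$. We repeat the following steps.

1. Apply Lemma 4.2 to $M$ with radius $R$.
2. If all components of $G[U]$ have at most $\nu/2$ vertices, stop. Otherwise apply Lemma 4.4.
3. If it returns a far pair, apply Lemma 4.3 and stop. Each component now misses one of two subsets of $U_0$ that have more than $s$ vertices, so it has fewer than $\nu-s$ vertices.
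4. If it returns a centre $z$, replace $M$ by $M\cap\mathrm{Ball}_U(z,R)$.

Step 4 preserves the invariant by Lemma 4.5. It leaves $M$ nonempty, since $z\in M$. By step 1, it at least halves $|M|$. So step 4 is executed at most $\log_2\nu$ times. Each repetition uses $O(\log N)$ successes in step 1, and step 3 uses $O(\log^2N)$ successes at most once. □

*Proof of Theorem 3.5.* To compute $Z(U_0)$, build the branching tree of Lemma 4.6. It has $N^{O(\log^2N)}$ leaves. At each leaf, $Z(U)$ is the product of the values of the components of $G[U]$, which we compute recursively.

The size of the set drops by a constant factor at each level. So the recursion has depth $O(\log N)$ and makes $N^{O(\log^3N)}$ calls. Every intermediate number is $Z(U)$ for some $U$, possibly multiplied by one weight, and so has polynomial length. □

## 5 THE COMPLEXITY UNDER LOCAL RESTRICTIONS

We now ask whether some other local condition on the evidence could make Dempster's rule tractable.

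**Definition 5.1** (Local restriction). *A* pattern *is a nonempty graph whose vertices are coloured $\mathsf s$ (state) or $\mathsf o$ (option). It* occurs *in a coloured graph if it is isomorphic to an induced subgraph, with colours preserved. A* local restriction *is a finite set $\mathcal F$ of patterns. A body of evidence* satisfies *$\mathcal F$ if no member of $\mathcal F$ occurs in its graph.*

Being simple is a local restriction. So are bounds on the sizes of focal elements or of their complements, and so is being a hierarchy. From now on, fix $\mathcal F$ and a number $r\ge4$ that bounds the number of vertices of its patterns.

**Definition 5.2** (Configuration). *A* configuration *consists of three disjoint paths, called* wires, *each with more than $r$ vertices. The extreme vertices of a wire are its* ports. *At each of the two* ends *of the configuration, the three ports either form a triangle or are joined to one further vertex, the* hub. *There are no other edges. The vertices are coloured so that there is no edge $\mathsf{ss}$ and no induced path $\mathsf{ooo}$.*

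*The configuration is* lean *if both ends are triangles and the colours of every wire form a repetition of $\mathsf{oso}$. We say that $\mathcal F$* admits *a configuration $T$ if every pattern in $\mathcal F$ has a connected component that does not occur in $T$.*

**Theorem 5.3.** *Consider bodies of evidence that satisfy $\mathcal F$.*

*(a) If $\mathcal F$ admits no configuration, then DRC-MASS, DRC-BELIEF and DRC-PIGNISTIC can be solved in time $N^{O(\log^3N)}$.*

*(b) If $\mathcal F$ admits a configuration, then DRC-PIGNISTIC is #P-hard.*

*(c) If $\mathcal F$ admits a configuration that is not lean, then DRC-MASS and DRC-BELIEF are also #P-hard.*

A lean configuration contains a triangle of options. If $\mathcal F$ forbids that triangle, so that sources have at most two proper focal elements, then (a) and (c) cover all cases. This includes all simple and dichotomous evidence.

**Proposition$^\star$ 5.4.** *It is decidable whether a given local restriction admits a configuration.*

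### 5.1 THE TRACTABLE CASE

**Lemma$^\star$ 5.5.** *An induced subgraph of an evidence graph that has a $(3,r+3)$-theta contains an induced configuration.*

*Proof of Theorem 5.3(a).* For each component of each pattern, make a bucket of its occurrences in $G$. Suppose that all components $F_1,\dots,F_c$ of some $F\in\mathcal F$ occur in $G[U]$. Choose a uniform surviving occurrence of each, independently. Since $F$ does not occur in $G$, two of the chosen sets touch.

So for some $i\neq j$, the occurrences of $F_i$ and $F_j$ touch with probability at least $1/r^2$. Some vertex then has share at least $1/r^3$ in the bucket of $F_i$. There are only constantly many buckets. By Lemma 4.1, whose proof does not use the absence of thetas, $O(\log N)$ successes force every pattern to have a component that is absent from $G[U]$.

Any configuration in $G[U]$ would now be admitted by $\mathcal F$. So there is none, and by Lemma 5.5 the graph $G[U]$ has no $(3,r+3)$-theta. We evaluate each leaf by Theorem 3.5 and finish as in Corollary 3.6. □

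### 5.2 THE HARD CASE

We reduce from two problems on 3-regular bipartite graphs. Counting their perfect matchings is #P-hard [Dagum and Luby, 1992]. So is counting their vertex covers, or equivalently their independent sets [Xia et al., 2007].

**Lemma 5.6.** *Let $T$ be a configuration. Let $H$ be built from copies of the two ends of $T$, joined by disjoint paths with more than $r$ vertices. Suppose that at each copy of an end, the first $r$ vertices of its three paths are coloured as in $T$. Suppose also that any $r$ consecutive vertices of a path form a pattern that occurs in $T$. Then every connected pattern with at most $r$ vertices that occurs in $H$ occurs in $T$.*

*Proof.* A connected set of at most $r$ vertices cannot contain both ports of one path. So it lies within one path, or within one end together with the first $r$ vertices of its three paths. □

*Proof of Theorem 5.3(b) and (c).* Let $T$ be admitted by $\mathcal F$. Let $K$ be a 3-regular bipartite graph with $k$ vertices on each side. Partition its edges into three perfect matchings, numbered 1, 2 and 3. Build $T[K]$ by replacing each left vertex with the first end of $T$, each right vertex with the second end, and each edge of matching $j$ with wire $j$.

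**The instances.** By Lemma 5.6, no pattern of $\mathcal F$ occurs in $T[K]$. This remains true if we add isolated states, since a single state occurs in $T$.

The options of $T[K]$ form disjoint cliques, which we take as sources. The focal element of an option is the set of states not adjacent to it. Each option has two non-adjacent neighbours, one of which must be a state, so its focal element is proper. No two adjacent vertices have the same closed neighbourhood, so the focal elements of a source are distinct. Any positive option weights can be realized by masses as in Lemma 3.2.

Add one isolated state $*$. It belongs to every focal element, so $X$ is never empty. By (1), both $m(\{*\})$ and $\mathrm{Bel}(\{*\})$ equal a known positive multiple of $Z(T[K])$ with all state weights $-1$.

If we add $j$ isolated states instead, then $\mathrm{BetP}(*)=\sum_dp_d/(d+j)$. Here $p_d$ is the probability that $X$ contains exactly $d$ states of $T[K]$. Varying $j$ gives an invertible Cauchy system for the $p_d$. By (1), an oracle for DRC-PIGNISTIC thus yields $Z(T[K])$ for any common state weight.

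We always give equal weights to all copies of an option of $T$. Then $Z(T[K])$ is a polynomial of degree at most $k$ in each of constantly many variables. We can interpolate this polynomial, so we may use arbitrary rational option weights.

Write
$$J=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad D(w)=\begin{pmatrix}1&0\\0&w\end{pmatrix}.$$
A wire with weights $w_1,\dots,w_q$ has the matrix $W=D(w_1)JD(w_2)\cdots JD(w_q)$. Its entry $(a,b)$, for $a,b\in\{0,1\}$, is the total weight of the independent sets of the wire in which $a$ and $b$ indicate the presence of the two ports.

Any two wires of $T$, together with its hubs, form an induced cycle. We call these three cycles the *holes* of $T$. States have weight $-1$ in all cases below except the last.

**Case 1: some hole contains $\mathsf{sos}$.** Say that this hole uses wires 1 and 2. We first lengthen the wires. A sequence of wire numbers describes a walk that traverses those wires alternately forwards and backwards, passing through the hub or triangle edge at each turn. Replace the three wires by paths coloured like the walks
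$$(1,2,1),\qquad(2,1,2),\qquad(3,1,2,1,3).$$
By Lemma 5.6, the result is again an admitted configuration, which we now call $T$. Each walk goes around the hole and then repeats a whole wire. So each new wire contains $\mathsf{ososo}$.

In each wire, give the three options of one such segment the weights $x,y,z$, and give all other options the weight 1. Give any hub the weight $-1$. The matrix of the segment is
$$D(x)\begin{pmatrix}y&y\\y&1+y\end{pmatrix}D(z).$$
Define the *cross ratio* of a matrix $E$ as $E_{00}E_{11}/(E_{01}E_{10})$. Two matrices with nonzero entries and the same cross ratio differ only by a scalar and by factors $D(x)$ and $D(z)$. The middle matrix above has cross ratio $(1+y)/y$. So, up to a known nonzero scalar, the segment realizes every positive rational matrix with cross ratio greater than 1.

The matrix of wire $j$ is $W_j=L_jE_jR_j$, where $E_j$ is the matrix of the segment and $L_j,R_j$ are fixed and invertible. Moreover, $Z(T[K])=f(W_1,W_2,W_3)$ for a polynomial $f$ that is homogeneous of degree $k$ in each matrix.

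Let the diagonal entries of each $E_j$ range over $\{k+2,\dots,2k+2\}$, and the other entries over $\{1,\dots,k+1\}$. All these matrices have cross ratio greater than 1, so we can evaluate $f$ on this grid. Interpolation and a linear change of variables recover $f$.

Now substitute $W_1=W_2=W_3=D(\lambda)$. The two ports of each wire must then agree, so the sum runs over sets of edges of $K$, each chosen edge having weight $\lambda$. A triangle allows at most one chosen edge at its vertex. A hub of weight $-1$ contributes 0 if no edge at its vertex is chosen, and 1 otherwise.

Both sides of $K$ have $k$ vertices. A set of $k$ edges therefore meets these conditions exactly when it is a perfect matching. So the coefficient of $\lambda^k$ counts the perfect matchings of $K$.

**The remaining configurations.** Suppose that no hole contains $\mathsf{sos}$. Then the colours along every hole repeat $\mathsf{soo}$.

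Every hub is a state, since two of its three ports have the same colour, and an option hub would give $\mathsf{sos}$ or $\mathsf{ooo}$. Every triangle consists of options. Otherwise it contains a state and two options, the next vertex on the wire of either option is a state, and we obtain $\mathsf{sos}$ on a hole. Three cases remain.

**Case 2: one hub and one triangle.** Read from the hub, each wire has the form $(\mathsf{oos})^q\mathsf o$. Give all options the weight 1. Then $Z(T[K])$ counts the ways to choose at most one option from each source so that every state is excluded.

Each option excludes one state, and there are as many sources as states. So these choices are the perfect matchings of the incidence graph between states and sources. That graph is $K$ with each edge subdivided an even number of times. It has as many perfect matchings as $K$.

**Case 3: two hubs.** Each wire has the form $\mathsf{oo}(\mathsf{soo})^q$. Give the first two options of wire $j$ the weights $a_j$ and $b_j$, and give all other options the weight $-1$. Since $(JD(-1))^3=-I$, the matrix between the two hubs is, up to a known sign,
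$$JD(a_j)JD(b_j)J=\begin{pmatrix}1+a_j+b_j&1+a_j\\1+b_j&1\end{pmatrix}.$$
Take the homogeneous part of $Z(T[K])$ of degree $3k$ in these six variables. This replaces the matrix by $\left(\begin{smallmatrix}a_j+b_j&a_j\\b_j&0\end{smallmatrix}\right)$. Evaluate it at
$$(a_1,a_2,a_3)=(-1,2,\tfrac12),\qquad(b_1,b_2,b_3)=(2,-1,\tfrac12).$$
Only independent sets of $K$ now contribute. We have $a_j+b_j=1$, and each chosen hub contributes $-a_1a_2a_3=1$ or $-b_1b_2b_3=1$. Up to the known sign, the value is the number of independent sets of $K$.

Cases 1 to 3 need only the state weight $-1$, so any of the three oracles suffices. This proves (c).

**Case 4: two triangles.** Now $T$ is lean. We use the oracle for DRC-PIGNISTIC with state weight 1. Each wire begins with $\mathsf{osoo}$. With option weights $x,y,z$, this segment has the matrix
$$D(x)\begin{pmatrix}2+y&2\\1+y&1\end{pmatrix}D(z).$$
For $y\in(-1,0)$, the middle matrix is positive, and its cross ratio $(2+y)/(2+2y)$ takes every value greater than 1. The interpolation of Case 1 therefore applies and counts the perfect matchings of $K$. This completes the proof of (b). □

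### 5.3 LEAN CONFIGURATIONS

The exception in Theorem 5.3(c) cannot simply be removed.

**Proposition$^\star$ 5.7.** *Consider bodies of evidence in which every proper focal element omits exactly one state, and every state is omitted by at most two options. This is a local restriction. Under it, DRC-BELIEF can be solved in polynomial time, while DRC-PIGNISTIC is #P-hard.*

## 6 CONCLUSION

Dempster's rule can be applied exactly in quasi-polynomial time to arbitrary sources, provided that their graph excludes a fixed long theta. Among local restrictions, the long configurations of Definition 5.2 are the only obstacle to computing pignistic probabilities in this time. The same is true for beliefs when sources have at most two proper focal elements.

Two questions remain open. First, our algorithm is not polynomial and its constants are large, so it does not replace the known algorithms for hierarchies. We do not know whether the running time can be made polynomial. Second, we have not classified belief computation under restrictions that admit lean configurations and no others. Proposition 5.7 shows that at least one such restriction is tractable.

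## A ADDITIONAL PROOFS

*Proof of Proposition 5.4.* Suppose that a wire of an admitted configuration has more than $2^r+r$ vertices. Then two windows of $r$ consecutive vertices, starting at positions $2\le i<j$, have the same colours. Delete positions $i,\dots,j-1$ and join the remaining parts.

The new wire has more than $r$ vertices. Its first $r$ and last $r$ colours are unchanged, and it has no new window. By Lemma 5.6, the new configuration is admitted. It therefore suffices to test the finitely many configurations whose wires have at most $2^r+r$ vertices. □

*Proof of Lemma 5.5.* The argument is standard. Let $A,B,P_1,P_2,P_3$ be the theta, and let $x_i$ be the first vertex of $P_i$. Let $P$ be a shortest path from $x_1$ to $x_2$ with interior in $A$. Let $Q$ be a shortest path in $A\cup\{x_3\}$ from $x_3$ to a vertex $v$ that has a neighbour on $P$. Then $v\notin P$, and no other vertex of $Q$ touches $P$.

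Replace $A$ by the vertices that $P$ and $Q$ use in it. Let $p$ and $p'$ be the first and last neighbours of $v$ on $P$.

- If $p=p'$, we obtain an end with hub $p$.
- If $p$ and $p'$ are adjacent, we obtain an end with triangle $v,p,p'$.
- Otherwise, we delete the vertices of $P$ strictly between $p$ and $p'$, and obtain an end with hub $v$.

Do the same at $B$. Each wire contains all interior vertices of one $P_i$, so it has at least $r+1$ vertices. The colour conditions hold in every evidence graph. □

*Proof of Proposition 5.7.* The restriction forbids the path $\mathsf{sos}$ and every four-vertex pattern in which a state is adjacent to three options. It admits every lean configuration, so DRC-PIGNISTIC is #P-hard by Theorem 5.3(b).

For $B\subseteq\Theta$, let $\pi(B)=\Pr[X\cap B=\emptyset]$. Then
$$\mathrm{Bel}(A)=\frac{\pi(\Theta\setminus A)-\pi(\Theta)}{1-\pi(\Theta)}.$$
Join each state of $B$ to the sources that can exclude it. The probability $\pi(B)$ is a product over the components of this incidence graph.

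Consider a component with $p$ states and $q$ sources. Each source excludes at most one state in any outcome, so the component contributes 0 if $p>q$. If $p\le q$, it has at most $2p\le p+q$ edges, and hence at most one cycle. If there is a cycle, condition on the choice of one source on it. What remains is a forest, on which the probability is computed in polynomial time by dynamic programming from the leaves. □
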